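\documentclass[a4paper,UKenglish,cleveref,autoref]{lipics-v2021}
\usepackage{mathtools}
\hideLIPIcs
\nolinenumbers

\newcommand{\N}{\mathbb N}
\newcommand{\F}{\mathbb F_2}
\newcommand{\Cat}{\mathcal C}
\newcommand{\Tcat}{\mathcal T_{\mathrm{cat}}}
\newcommand{\Tab}{\mathcal T_{\mathrm{ab}}}
\newcommand{\Hom}{\mathrm{Hom}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\restr}{\mathrm{restr}}
\newcommand{\com}{\mathrm{commute}}
\newcommand{\Mono}{\mathrm{Mono}}
\newcommand{\Epi}{\mathrm{Epi}}
\newcommand{\free}[1]{\langle #1\rangle}
\newcommand{\PT}{\mathsf{P}}
\newcommand{\EXP}{\mathsf{EXPTIME}}

\title{The Acyclic Commerge Problem with Monomorphisms and Epimorphisms}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc[500]{Theory of computation~Logic and verification}
\keywords{Diagram chasing, commerge problem, abelian categories, complexity, decidability}

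\begin{document}
\maketitle

\begin{abstract}
The commerge problem of Mahboubi and Piquerez asks whether a diagram must commute when some of its subdiagrams do. For acyclic diagrams, it can be solved in polynomial time. This paper studies the acyclic problem when some arrows are also assumed to be monomorphisms or epimorphisms, and classifies it for all bounds on the numbers of such arrows. If the assumptions are all of the same kind, the problem stays polynomial. If both kinds are allowed and the category is arbitrary, it is polynomial for a bounded number of assumptions, with a degree that must grow linearly with the bound. Without a bound it is $\EXP$-complete, even with a single epimorphism. Over abelian categories, one monomorphism and one epimorphism make it undecidable, already for diagrams with three objects.
\end{abstract}

\section{Introduction}\label{sec:intro}

A diagrammatic proof often claims that a large diagram commutes because some of its parts do. Mahboubi and Piquerez~\cite{MP} call the verification of such a claim the \emph{commerge problem}. They express it in a first-order language whose sorts are quivers, equipped with a theory $\Tcat$ of diagrams in small categories and a theory $\Tab$ of diagrams in small abelian categories. They prove that the problem for $\Tcat$ is undecidable if quivers may have cycles, and decidable for acyclic quivers. This is their reason for keeping only acyclic sorts. With Guillemet, they later implemented a procedure for the acyclic case~\cite{GMP}, which amounts to polynomially many connectivity tests.

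Pasting is not the only way to prove that a diagram commutes. One also cancels arrows. The cube lemma~\cite{Mit} is the standard example: the top face of a cube commutes if the five other faces do and the edge from the last vertex of that face to the last vertex of the cube is a monomorphism. The language of~\cite{MP} has formulas $\Mono$ and $\Epi$ for such hypotheses, but the decision procedure does not use them. It is natural to ask whether it could, and at what cost.

\begin{definition}[Marked commerge problem]\label{def:problem}
An \emph{instance} consists of a finite acyclic quiver $Q$, subquivers $Q_1,\dots,Q_l$, and two sets $M$ and $E$ of arrows of $Q$, called the \emph{marked monomorphisms} and the \emph{marked epimorphisms}. It is \emph{valid} for a theory if all models of that theory satisfy
\begin{align*}
\forall_Q x,\quad &\bigwedge_{i}\com(\restr_{Q_i}(x))\ \wedge\ \bigwedge_{m\in M}\Mono(\restr_m(x))\ \wedge\ \bigwedge_{e\in E}\Epi(\restr_e(x))\\
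&\qquad\to\quad \com(x).
\end{align*}
The \emph{marked commerge problem} is to decide validity.
\end{definition}

The answer depends on the theory and on the number of marks of each kind. We determine it in all cases.

\begin{theorem}\label{thm:main}
Let $\mu,\varepsilon\in\N\cup\{\infty\}$. On instances with at most $\mu$ marked monomorphisms and at most $\varepsilon$ marked epimorphisms, the marked commerge problem has the following complexity.
\begin{center}
\begin{tabular}{l|c|c}
 & $\Tcat$ & $\Tab$\\\hline
$\mu=0$ or $\varepsilon=0$ & in $\PT$ & in $\PT$\\
$\mu,\varepsilon\geq1$, both finite & in $\PT$ & undecidable\\
$\mu,\varepsilon\geq1$, not both finite & $\EXP$-complete & undecidable
\end{tabular}
\end{center}
For $\Tcat$, instances of size $n$ with $k\geq1$ marks can be decided in time $n^{O(k)}$, and the exponent cannot be made $o(k)$. For $\Tab$, undecidability already holds for quivers with three vertices.
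\end{theorem}

The lower bounds rest on no complexity assumption. The whole diagram must commute in a valid instance, and this leaves little room to encode a computation: it is the reason for the polynomial entries of the table. The main construction of the paper shows that one epimorphism, together with many monomorphisms, removes this obstacle.

The last column shows a limit of the restriction to acyclic sorts. In an abelian category, a square between an epimorphism and a monomorphism has a diagonal, and this diagonal may close a cycle. Diagram chasing with exactness conditions has long been known to be undecidable~\cite{Hut}; here two marked arrows suffice. We also show that diagonals account for the whole difference between the two theories, and that the problem with one mark of each kind is polynomial for $\Tab$ when the two arrows do not overlap.

\Cref{sec:prelim} restates the problem in terms of equations between paths. \Cref{sec:poly} gives the polynomial procedures, and \cref{sec:hard} proves the lower bounds for $\Tcat$. \Cref{sec:ab} deals with abelian categories. Related work is discussed in \cref{sec:concl}.

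\section{Preliminaries}\label{sec:prelim}

\subsection{Quivers and diagrams}

Quivers may have parallel arrows. We write $s(a)$ and $t(a)$ for the source and the target of an arrow $a$. We write $x\leq y$ if there is a path, possibly trivial, from $x$ to $y$. On an acyclic quiver this is a partial order. \emph{Paths and morphisms are composed from left to right}, so $pq$ is $p$ followed by $q$.

A \emph{diagram} over $Q$ is a functor on the free category $\free Q$. It \emph{commutes} if parallel paths have the same image. When the diagram is clear, we use the same letter for a path and its image. A \emph{path relation} is a congruence on $\free Q$. A category is \emph{thin} if each of its hom-sets has at most one element.

By~\cite{MP}, the models of $\Tcat$ (resp.\ $\Tab$) are, up to isomorphism, the structures formed by the diagrams in a small category (resp.\ a small abelian category). We only use this description, and the reader may take it as the definition of validity. Validity for $\Tcat$ implies validity for $\Tab$. Reversing all arrows and exchanging $M$ with $E$ preserves both notions.

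A diagram of sets can be \emph{linearized}, by replacing each set with the $\F$-vector space that it spans. This operation is faithful and preserves injections and surjections. The result lies in a small abelian category of vector spaces.

\subsection{Equations between paths}

An \emph{equation} $p=q$ is a pair of nontrivial parallel paths.

\begin{lemma}\label{lem:eq}
Commutativity hypotheses on subquivers can be replaced by finitely many equations, and conversely. Both translations take polynomial time, keep the vertices and the marks, and preserve validity for each theory.
\end{lemma}

\begin{proof}
In a subquiver, choose a path $p_{x,y}$ from $x$ to $y$ whenever there is one. Take the equations $a\,p_{x',y}=p_{x,y}$, for all arrows $a\colon x\to x'$ of the subquiver and all $y$ such that $p_{x',y}$ is defined. By induction on the length of paths, they hold if and only if the subdiagram commutes.

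Conversely, for an equation $p=q$, add a new arrow $a$ parallel to $p$. Require the commutativity of the subquiver formed by $p$ and $a$, and of the one formed by $q$ and $a$. This says that $p=a=q$. The diagrams satisfying the old and the new hypotheses are in bijection, and this bijection preserves commutativity in both directions.
\end{proof}

From now on, an instance is a tuple $I=(Q,R,M,E)$, where $R$ is a finite set of equations. Its size $n$ bounds the number of vertices, the number of arrows and the total length of $R$. A \emph{solution} of $I$ is a diagram in a small category that satisfies $R$ and sends $M$ to monomorphisms and $E$ to epimorphisms. Thus $I$ is valid for $\Tcat$ if all its solutions commute, and valid for $\Tab$ if all its solutions in abelian categories commute.

\subsection{Cancellation}

Let $\Cat_R$ be the quotient of $\free Q$ by the path relation generated by $R$. Let $\sim_I$ be the least path relation that contains $R$ and is closed under the rules
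\begin{equation}\label{eq:cancel}
pm\sim_I qm\ \Longrightarrow\ p\sim_I q\quad(m\in M),\qquad\qquad ep\sim_I eq\ \Longrightarrow\ p\sim_I q\quad(e\in E).
\end{equation}
We set $\Cat_I\coloneqq\free Q/{\sim_I}$.

\begin{lemma}\label{lem:free}
Two parallel paths agree in all solutions of $I$ if and only if they are related by $\sim_I$. In particular, $I$ is valid for $\Tcat$ if and only if $\Cat_I$ is thin. The relation $\sim_I$ can be computed in time $2^{O(n)}$.
\end{lemma}

\begin{proof}
The pairs of paths identified by a solution form a path relation that contains $R$ and is closed under~\eqref{eq:cancel}. Conversely, the canonical diagram in $\Cat_I$ is a solution. A nontrivial path is determined by its set of arrows, so there are at most $n+2^n$ paths. Saturation under the defining rules takes time polynomial in this number.
\end{proof}

\section{Two polynomial procedures}\label{sec:poly}

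\subsection{Marks of one kind}

The procedure of~\cite{GMP} uses an induction under which a path matters only through its first or its last arrow. Half of this argument survives the presence of monomorphisms, since cancelling one does not move the source of a path.

\begin{theorem}\label{thm:onekind}
If $E$ or $M$ is empty, validity for $\Tcat$ and validity for $\Tab$ are equivalent, and can be decided in polynomial time.
\end{theorem}

\begin{proof}
By duality, assume that $E$ is empty. For $x<y$, let $A_{x,y}$ be the set of first arrows of the paths from $x$ to $y$. Note that $A_{x,y}\subseteq A_{x,y'}$ if $x<y\leq y'$. For each $x$, consider the least family of equivalence relations $\equiv_{x,y}$ on the sets $A_{x,y}$ with the following properties.
\begin{enumerate}
\item The first arrows of the two sides of an equation of $R$ from $x$ to $y$ are related by $\equiv_{x,y}$.
\item If there is an arrow $y\to y'$, then $a\equiv_{x,y}a'$ implies $a\equiv_{x,y'}a'$.
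\item If there is an arrow $y\to y'$ in $M$ and $a,a'\in A_{x,y}$, then $a\equiv_{x,y'}a'$ implies $a\equiv_{x,y}a'$.
\end{enumerate}
These relations can be computed in polynomial time. We show that $I$ is valid for $\Tcat$ if each of them has a single class, and that it is not valid for $\Tab$ otherwise.

In the first case, we prove by descending induction on $x$ that parallel paths starting at $x$ are related by $\sim_I$. By the induction hypothesis, the paths from $x$ to $y$ with first arrow $a$ lie in a single class $[a]_y$ of $\sim_I$. The relations defined by $[a]_y=[a']_y$ have the three properties above. They therefore contain the relations $\equiv_{x,y}$, which proves the induction step. \Cref{lem:free} gives validity.

In the second case, fix $x$ such that some $\equiv_{x,y}$ has two classes. Define a diagram of sets by $X(x)=\{*\}$, by $X(y)=A_{x,y}/{\equiv_{x,y}}$ for $y>x$, and by $X(y)=\varnothing$ for all other vertices. An arrow $a$ leaving $x$ sends $*$ to the class of $a$. An arrow leaving a vertex $y>x$ sends the class of each $a$ to the class of $a$, which is well defined by the second property.

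The equations starting at $x$ hold by the first property. Those starting at another vertex hold because all parallel paths from that vertex induce the same map. The arrows of $M$ are injective, either by the third property or because their domain has at most one element. Since $X$ does not commute, its linearization refutes $I$ in an abelian category.
\end{proof}

\subsection{A bounded number of marks}

With both kinds of marks, the hom-sets of $\Cat_R$ can no longer be ignored, and they may be exponentially large. However, they are small in a valid instance with few marks.

\begin{lemma}\label{lem:size}
If $I$ has $k$ marks and is valid for $\Tab$, then every hom-set of $\Cat_R$ has at most $n^{3k}$ elements.
\end{lemma}

\begin{proof}
Let $Z\coloneqq\{s(m)\mid m\in M\}\cup\{t(e)\mid e\in E\}$. Call a morphism of $\Cat_R$ \emph{avoiding} if no path representing it visits $Z$, endpoints included. A composite with a non-avoiding factor is non-avoiding.

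Fix $x$. Let $F(y)$ be the quotient of the $\F$-vector space spanned by $\Hom_{\Cat_R}(x,y)$ by the span of the non-avoiding morphisms. This defines a functor on $\Cat_R$ that vanishes on $Z$. It is thus a solution of $I$, and it commutes. If $p\colon x\to y$ is avoiding, then $F(p)$ sends the class of $\id_x$ to the basis vector $p$. So does $F(q)$ for every $q\colon x\to y$, which forces $q=p$. Hence a hom-set containing an avoiding morphism is a singleton.

Let $z(x,y)$ be the number of vertices of $Z$ in the interval $[x,y]$ for the order $\leq$. We prove by induction on $z(x,y)$ that $\Hom_{\Cat_R}(x,y)$ has at most $n^{3z(x,y)}$ elements. We may assume that this set is nonempty and contains no avoiding morphism. Each of its elements is then represented by a path $p\,a\,a'q$, where the arrow $a$ enters a vertex $v\in Z$ and the arrow $a'$ leaves it. The factor $pa$ is omitted if $v=x$, and $a'q$ is omitted if $v=y$. There are at most $n^3$ choices for $(v,a,a')$. The intervals $[x,s(a)]$ and $[t(a'),y]$ are disjoint subsets of $[x,y]\setminus\{v\}$. By induction, there are at most $n^{3(z(x,y)-1)}$ choices for the classes of $p$ and $q$ together. This proves the bound, and $z(x,y)\leq k$.
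\end{proof}

\begin{lemma}\label{lem:compute}
Given $I$ and an integer $N\geq1$, one can, in time polynomial in $n+N$, either detect that a hom-set of $\Cat_R$ has more than $N$ elements, or compute $\Cat_R$ and its quotient $\Cat_I$.
\end{lemma}

\begin{proof}
We treat the vertices $x$ in reverse topological order. For $y\neq x$, consider the pairs $(a,f)$ formed by an arrow $a\colon x\to x'$ and a morphism $f\in\Hom_{\Cat_R}(x',y)$. The set $\Hom_{\Cat_R}(x,y)$ is the quotient of this set of pairs by the identifications of $(a,pf)$ with $(a',qf)$, where $ap=a'q$ is an equation of $R$ from $x$ to some $u$, and $f\in\Hom_{\Cat_R}(u,y)$. Indeed, an equation applied inside a path either rewrites an initial segment, or rewrites only the part after the first arrow.

We store the quotient maps, which describe left multiplication by arrows, and one path in each class. These data determine composition. We stop as soon as a hom-set exceeds $N$, so each set of pairs has at most $nN$ elements. Finally, $\Cat_I$ is obtained by saturating a relation on the at most $n^2N$ morphisms of $\Cat_R$.
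\end{proof}

\begin{theorem}\label{thm:bounded}
For instances with $k\geq1$ marks, validity for $\Tcat$ can be decided in time $n^{O(k)}$.
\end{theorem}

\begin{proof}
Apply \cref{lem:compute} with $N=n^{3k}$. If the bound is exceeded, the instance is not valid, by \cref{lem:size}. Otherwise, test whether $\Cat_I$ is thin.
\end{proof}

\section{Hardness over small categories}\label{sec:hard}

The reduction has three steps. We describe a computation by Horn clauses over the integers. We then turn these clauses into the question whether three paths agree, using one monomorphism. Last, we enlarge the quiver so that the agreement of these paths makes the entire diagram commute.

\subsection{Shift programs}

A \emph{shift program} has finitely many unary predicates on $\N$, finitely many \emph{facts} $\pi(j)$ with $j\in\N$, and finitely many \emph{rules} of the form
\begin{equation}\label{eq:rule}
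\pi_1(j-c_1)\wedge\dots\wedge\pi_r(j-c_r)\ \to\ \pi(j).
\end{equation}
Here $r\geq1$, the \emph{shifts} $c_i$ belong to $\N$, and the rule applies to all $j\geq\max_i c_i$. Numbers are written in binary. An atom is \emph{derivable} if it follows from the facts by the rules. The next lemma is a version of the usual simulation of machines by Horn clauses~\cite{DEGV}.

We consider deterministic one-tape machines that accept by returning to their initial cell and staying there forever, with a fixed state and a fixed symbol. This normal form costs a constant factor in time.

\begin{lemma}\label{lem:shift}
Fix such a machine. Given an input of length $\ell\geq1$ and an integer $T\geq\ell$, one can build a shift program and an atom $\pi_*(j_*)$ that is derivable if and only if the machine accepts within $T$ steps. All numbers involved are $O(T^2)$. The construction takes time polynomial in $\ell+\log T$, with a degree independent of the machine.
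\end{lemma}

\begin{proof}
The content of a cell is its symbol, together with the state if the head is there. Let $\Gamma$ be the set of contents. Let $\varphi\colon\Gamma^3\to\Gamma$ give the next content of a cell from the current contents of the cell and its two neighbours. Take the least $g$ with $2^g\geq T+2$, and set $W\coloneqq\ell+2^{g+1}$.

Let $u_0,\dots,u_{W-1}$ consist of $2^g$ blanks, the $\ell$ cells of the initial configuration, and $2^g$ blanks. Let $u_W$ be blank, and set $u_j\coloneqq\varphi(u_{j-W-1},u_{j-W},u_{j-W+1})$ for $j>W$. The cells $0$ and $W-1$ stay blank up to time $T$. By induction, $u_{\tau W+i}$ is therefore the content of cell $i$ at time $\tau$, for $\tau\leq T$ and $0\leq i<W$.

The program has a predicate for each element of $\Gamma$, and the rules
\[\gamma_1(j-W-1)\wedge\gamma_2(j-W)\wedge\gamma_3(j-W+1)\ \to\ \varphi(\gamma_1,\gamma_2,\gamma_3)(j).\]
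Facts give the value of $u_W$ and of the $\ell$ input cells. The two blocks of blanks are produced by predicates $\beta_0,\dots,\beta_g$, with the facts $\beta_0(0)$ and $\beta_0(2^g+\ell)$, and the rules
\[\beta_i(j)\to\beta_{i+1}(j),\qquad\beta_i(j-2^i)\to\beta_{i+1}(j)\qquad(i<g),\qquad\qquad\beta_g(j)\to\mathrm{blank}(j).\]
By induction on $j$, an atom $\gamma(j)$ with $\gamma\in\Gamma$ is derivable if and only if $u_j=\gamma$. Take for $\pi_*$ the accepting content, and $j_*\coloneqq TW+2^g$.
\end{proof}

\subsection{Three paths and one monomorphism}

We represent an integer by the path of its digits, and an atom by an equality of two paths. Conjunction is then provided by the transitivity of equality. Applying a rule makes the paths longer by one arrow, and cancelling the monomorphism brings them back to their original length.

\begin{proposition}\label{prop:local}
Consider a shift program, an atom $\pi_*(j_*)$, and integers $B\geq2$ and $h\geq1$ such that $j_*$ and all numbers in the program are less than $B^h$. In time polynomial in $B$, $h$ and the size of the program, one can build an instance $(P,R,\{m\},\varnothing)$ with $h+3$ vertices, and three paths $p_0,p_1,p_2$ from a vertex $v$ to a vertex $w$, with the following properties.
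\begin{enumerate}
\item If $\pi_*(j_*)$ is derivable, then $p_0=p_1=p_2$ in every solution.
\item Otherwise, there is a diagram of sets $X$ satisfying $R$ in which $m$ is injective, $X(v)$ is a singleton, and $p_0,p_1,p_2$ induce three distinct maps.
\end{enumerate}
\end{proposition}

\begin{proof}
Add to the program a new predicate $\omega$ and the rule $\rho_*\colon\pi_*(j)\wedge\pi_*(j)\to\omega(j)$.

\smallskip\noindent\emph{Labels.}
For each predicate $\pi$, take two labels $\pi^0$ and $\pi^1$. For each rule $\rho$ written as in~\eqref{eq:rule}, take $r-1$ further labels $\lambda_{\rho,1},\dots,\lambda_{\rho,r-1}$, and set $\lambda_{\rho,0}\coloneqq\pi^0$ and $\lambda_{\rho,r}\coloneqq\pi^1$. Let $\Lambda$ be the set of all labels. For $j\in\N$, let $\equiv_j$ be the equivalence relation on $\Lambda$ generated by
\begin{itemize}
\item $\pi^0\equiv_j\pi^1$, whenever $\pi(j)$ is derivable;
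\item $\lambda_{\rho,i-1}\equiv_j\lambda_{\rho,i}$, whenever $j\geq c_i$ and the premise $\pi_i(j-c_i)$ of $\rho$ is derivable.
\end{itemize}
The intermediate labels of a rule occur in no other rule. A chain of generating pairs from $\pi^0$ to $\pi^1$ without repeated labels is thus either a pair of the first kind, or the full chain of a rule with conclusion $\pi$. It follows that
\begin{equation}\label{eq:labels}
\pi^0\equiv_j\pi^1\quad\Longleftrightarrow\quad\pi(j)\text{ is derivable.}
\end{equation}

\smallskip\noindent\emph{The instance.}
Let $S$ be the set of shifts, which contains $0$. Define a set of generalized digits by
\[\Delta\coloneqq\bigl\{d+\lfloor c/B^i\rfloor\ \bigm|\ 0\leq d\leq B,\ c\in S,\ 0\leq i\leq h\bigr\}.\]
The vertices of $P$ are $v=v_0,v_1,\dots,v_h,w,w'$. Its arrows are
\begin{itemize}
\item an arrow $[d]\colon v_{i-1}\to v_i$ for each $d\in\Delta$ and $1\leq i\leq h$;
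\item an arrow $(c,\lambda)\colon v_h\to w$ for each $c\in S$ and $\lambda\in\Lambda$;
\item an arrow $m\colon w\to w'$, and an arrow $\theta_{\rho,i}\colon w\to w'$ for each rule $\rho$ and each index $i$ of a premise of $\rho$.
\end{itemize}
For $j<B^h$, let $\overline{j}$ be the path from $v_0$ to $v_h$ that spells the $h$ digits of $j$ in base $B$, most significant first. The set $R$ consists of the following equations, the first family being imposed at each pair of consecutive positions:
\begin{align}
[d_1][d_2]&=[d_1'][d_2']&&\text{if }Bd_1+d_2=Bd_1'+d_2',\label{eq:carry}\\
[d]\,(c,\lambda)&=[d+c]\,(0,\lambda)&&\text{for }0\leq d<B,\ c\in S,\ \lambda\in\Lambda,\label{eq:add}\\
\overline{j}\,(0,\pi^0)&=\overline{j}\,(0,\pi^1)&&\text{for each fact }\pi(j),\label{eq:fact}\\
(0,\pi_i^{\nu})\,\theta_{\rho,i}&=(c_i,\lambda_{\rho,i-1+\nu})\,m&&\text{for each premise }\pi_i(j-c_i)\text{ of }\rho,\ \nu\in\{0,1\}.\label{eq:prem}
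\end{align}
Finally, set $p_i\coloneqq\overline{j_*}\,(0,\lambda_{\rho_*,i})$ for $i=0,1,2$. The construction takes polynomial time.

\smallskip\noindent\emph{Proof of the first property.}
Fix a solution. We first show that, for $c\in S$ and $j+c<B^h$,
\begin{equation}\label{eq:sum}
\overline{j}\,(c,\lambda)=\overline{j+c}\,(0,\lambda).
\end{equation}
Let $d_i$ and $d_i'$ be the digits of weight $B^i$ of $j$ and $j+c$. Define the carries $\kappa_i\coloneqq\lfloor((j\bmod B^i)+c)/B^i\rfloor$. Then $\kappa_0=c$, $\kappa_h=0$, and $d_i+\kappa_i=B\kappa_{i+1}+d_i'$. Moreover $\kappa_i-\lfloor c/B^i\rfloor\in\{0,1\}$, so $d_i+\kappa_i\in\Delta$. By~\eqref{eq:add}, we may replace $[d_0](c,\lambda)$ with $[d_0+\kappa_0](0,\lambda)$. By~\eqref{eq:carry}, we may then replace $[d_{i+1}][d_i+\kappa_i]$ with $[d_{i+1}+\kappa_{i+1}][d_i']$, for $i=0,\dots,h-2$ in turn. Since $d_{h-1}+\kappa_{h-1}=d_{h-1}'$, this proves~\eqref{eq:sum}.

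Say that an atom $\pi(j)$ with $j<B^h$ is \emph{realized} if $\overline{j}\,(0,\pi^0)=\overline{j}\,(0,\pi^1)$. Facts are realized by~\eqref{eq:fact}. Let $c_i\leq j<B^h$, and suppose that the premise $\pi_i(j-c_i)$ of a rule $\rho$ is realized. By~\eqref{eq:sum} and~\eqref{eq:prem}, for $\nu\in\{0,1\}$,
\[\overline{j}\,(0,\lambda_{\rho,i-1+\nu})\,m\ =\ \overline{j-c_i}\,(c_i,\lambda_{\rho,i-1+\nu})\,m\ =\ \overline{j-c_i}\,(0,\pi_i^\nu)\,\theta_{\rho,i}.\]
The right-hand side does not depend on $\nu$. Cancelling $m$ gives
\begin{equation}\label{eq:link}
\overline{j}\,(0,\lambda_{\rho,i-1})=\overline{j}\,(0,\lambda_{\rho,i}).
\end{equation}
If all the premises are realized, these equalities show that the conclusion is realized. By induction on derivations, every derivable atom with argument less than $B^h$ is realized. If $\pi_*(j_*)$ is derivable, then~\eqref{eq:link} for the rule $\rho_*$ gives $p_0=p_1=p_2$.

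\smallskip\noindent\emph{Proof of the second property.}
Set $X(v_0)=\{0\}$ and $X(v_i)=\N$ for $i\geq1$. Let $X(w)=X(w')$ be the disjoint union of the sets $\Lambda/{\equiv_j}$ for $j\in\N$, and write $\langle j,\lambda\rangle$ for the class of $\lambda$ in the $j$-th summand. The arrow $[d]$ acts by $u\mapsto Bu+d$, the arrow $(c,\lambda)$ by $u\mapsto\langle u+c,\lambda\rangle$, and $m$ is the identity. The arrow $\theta_{\rho,i}$ acts by
\[\langle j,\pi_i^\nu\rangle\ \longmapsto\ \langle j+c_i,\lambda_{\rho,i-1+\nu}\rangle\qquad(j\in\N,\ \nu\in\{0,1\}),\]
and fixes all other elements. This is well defined: if $\pi_i^0\equiv_j\pi_i^1$, then $\pi_i(j)$ is derivable by~\eqref{eq:labels}, so $\lambda_{\rho,i-1}\equiv_{j+c_i}\lambda_{\rho,i}$.

Equations~\eqref{eq:carry}, \eqref{eq:add} and~\eqref{eq:prem} hold by definition. So does~\eqref{eq:fact}, because $\overline{j}$ sends $0$ to $j$. If $\pi_*(j_*)$ is not derivable, neither is $\omega(j_*)$, and no generating pair of $\equiv_{j_*}$ involves a label $\lambda_{\rho_*,i}$. The three paths $p_i$ then send $0$ to distinct elements.
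\end{proof}

\subsection{From three paths to the whole diagram}

By \cref{thm:onekind}, the commutativity of the whole diagram is easy to decide in the instance just built. We now add one epimorphism, which transfers the equality of the $p_i$ to three new arrows. Further monomorphisms then propagate it to all pairs of parallel paths.

\begin{definition}\label{def:plus}
Let $J=(P,R,M,\varnothing)$ be an instance, with three paths $p_0,p_1,p_2$ from $v$ to $w$. The instance $J^+$ has two more vertices $b$ and $z$, and the new arrows
\[e\colon v\to b,\qquad\iota_f\colon s(f)\to b,\qquad\alpha_0,\alpha_1,\alpha_2\colon b\to z,\qquad\sigma_y\colon y\to z,\]
where $f$ ranges over the arrows of $P$ and $y$ over its vertices. Its equations are those of $R$ together with
\[e\,\alpha_i=p_i\,\sigma_w\quad(i=0,1,2),\qquad\iota_f\,\alpha_0=\sigma_{s(f)},\qquad\iota_f\,\alpha_1=f\,\sigma_{t(f)}.\]
Its marked monomorphisms are the arrows of $M$, the $\sigma_y$, and $\alpha_2$. Its only marked epimorphism is $e$.
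\end{definition}

\begin{lemma}\label{lem:plus}
If $p_0=p_1=p_2$ in every solution of $J$, then $J^+$ is valid for $\Tcat$. If there is a diagram of sets $X$ over $P$ satisfying $R$, with the arrows of $M$ injective, $X(v)$ a singleton, and the $p_i$ pairwise distinct, then $J^+$ is not valid for $\Tcat$.
\end{lemma}

\begin{proof}
Under the first assumption, consider a solution of $J^+$. It restricts to a solution of $J$, so the three composites $e\alpha_i$ agree. Cancelling $e$ gives $\alpha_0=\alpha_1=\alpha_2$. Set $\sigma_b\coloneqq\alpha_2$ and $\sigma_z\coloneqq\id$. We claim that $f\sigma_{t(f)}=\sigma_{s(f)}$ for every arrow $f$ of the new quiver.

For an arrow $f$ of $P$, both sides are equal to $\iota_f\alpha_0=\iota_f\alpha_1$. This also gives $p_2\sigma_w=\sigma_v$, hence $e\sigma_b=\sigma_v$. Next, $\iota_f\sigma_b=\iota_f\alpha_0=\sigma_{s(f)}$. For the arrows with target $z$, the claim is immediate. Thus $p\sigma_y=\sigma_x$ for every path $p$ from $x$ to $y$. Each $\sigma_y$ is a monomorphism, so the diagram commutes.

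Under the second assumption, let $U$ be the disjoint union of the sets $X(s(f))$, with one summand for each arrow $f$ of $P$. Extend $X$ by
\[X(b)\coloneqq X(v)\sqcup U,\qquad\qquad X(z)\coloneqq\Bigl(\bigsqcup_{y\text{ vertex of }P}X(y)\Bigr)\sqcup U.\]
The maps $e$, $\iota_f$ and $\sigma_y$ are the inclusions of the summands. The new equations prescribe $\alpha_0$ and $\alpha_1$ exactly once on each summand of $X(b)$, and they prescribe $\alpha_2$ on $X(v)$. Let $\alpha_2$ be the inclusion on $U$. It is injective, since it sends the single point of $X(v)$ outside $U$.

Consider the category whose objects are the vertices and whose morphisms are the maps induced by paths. Injective maps are monomorphisms in it. The only morphisms leaving $b$ are the identity and the three $\alpha_i$. The composites $e\alpha_i=p_i\sigma_w$ are pairwise distinct, so $e$ is an epimorphism in this category. We have obtained a solution of $J^+$ in which $\alpha_0\neq\alpha_1$.
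\end{proof}

\begin{theorem}\label{thm:hard}
Consider the marked commerge problem for $\Tcat$ with a single marked epimorphism.
\begin{enumerate}
\item It is $\EXP$-complete under polynomial-time many-one reductions.
\item There is a constant $c>0$ such that, for all large enough $k$, no deterministic multitape machine decides the instances with at most $k$ marked monomorphisms in time $O(n^{ck})$.
\end{enumerate}
The same holds with monomorphisms and epimorphisms exchanged.
\end{theorem}

\begin{proof}
Compose \cref{lem:shift}, \cref{prop:local} and \cref{lem:plus}. The resulting instance has one marked epimorphism and $h+5$ marked monomorphisms, and it is valid if and only if the machine accepts within $T$ steps.

For a language in $\EXP$, take $T=2^{\ell^{O(1)}}$, $B=2$ and $h=O(\log T)$. This is a polynomial-time reduction. Membership in $\EXP$ follows from \cref{lem:free}.

For the second point, let $r\geq2$. By the time hierarchy theorem~\cite{HS}, some language can be decided by a multitape machine in time $O(\ell^r)$, but not in time $O(\ell^{r-1})$. A one-tape machine decides it in time $T=O(\ell^{2r})$. For large $\ell$, we may take $B=\ell$ and $h=4r+1$. The reduction then runs in time $O(\ell^C)$, for a constant $C$ independent of $r$, and produces $4r+6$ marked monomorphisms. If these instances can be decided in time $O(n^d)$ with $d\geq1$, the language can be decided in time $O(\ell^{Cd})$. Hence $d>(r-1)/C$. Taking $r=\lfloor(k-6)/4\rfloor$ shows that $c=1/(5C)$ is suitable. The last assertion follows by duality.
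\end{proof}

It matters in \cref{thm:onekind} that the conclusion concerns the whole diagram.

\begin{corollary}
Given an instance with one marked monomorphism and no marked epimorphism, deciding whether two given parallel paths agree in all its solutions is $\EXP$-complete. The same holds for solutions in abelian categories.
\end{corollary}

\begin{proof}
When $E$ is empty, the linearizations of the functors $\Hom_{\Cat_I}(x,-)$ are solutions, and they separate the morphisms of $\Cat_I$. The two problems thus coincide, and \cref{lem:free} gives the upper bound. Hardness follows from \cref{lem:shift} and \cref{prop:local}, applied to $p_0$ and $p_1$.
\end{proof}

\section{Marked diagrams over abelian categories}\label{sec:ab}

\subsection{Diagonals}

An epimorphism $e$ is \emph{orthogonal} to a monomorphism $m$ if, whenever $fm=eg$, there is a \emph{diagonal} $\delta$ with $e\delta=f$ and $\delta m=g$. Either of these two equalities implies the other. In an abelian category this always holds, because $e$ is the cokernel of its kernel. We call a solution \emph{orthogonal} if the image of each $e\in E$ is orthogonal to the image of each $m\in M$.

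\begin{example}
Take six distinct vertices $a,x,b,c,d,y$ and the arrows
\begin{gather*}
e\colon a\to b,\qquad f\colon a\to c,\qquad u\colon x\to b,\qquad u'\colon x\to c,\\
g\colon b\to d,\qquad m\colon c\to d,\qquad v\colon b\to y,\qquad v'\colon c\to y.
\end{gather*}
Let $E=\{e\}$ and $M=\{m\}$, and assume $fm=eg$, $u'm=ug$ and $fv'=ev$. No cancellation applies, so the instance is not valid for $\Tcat$. In an abelian category, the diagonal $\delta$ of the first square satisfies $u'=u\delta$ and $v=\delta v'$. Hence $u'v'=uv$, and the diagram commutes. This is a form of Malcev's quadrangle condition~\cite{Mal}.
\end{example}

No other property of abelian categories is needed to prove a valid instance. We show this by a small object argument~\cite{Qui}.

\begin{theorem}\label{thm:complete}
For an instance $I$, the following statements are equivalent.
\begin{enumerate}
\item $I$ is valid for $\Tab$.
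\item Every diagram of sets that satisfies $R$, and sends $M$ to injections and $E$ to surjections, commutes.
\item Every orthogonal solution of $I$ commutes.
\end{enumerate}
\end{theorem}

\begin{proof}
The third statement implies the first, and the first implies the second by linearization. It remains to turn an orthogonal solution in a small category $\Cat$, in which two paths from $x$ to $y$ differ, into a noncommutative diagram of sets.

Call a functor $F$ from $\Cat$ to sets \emph{good} if $F(m)$ is injective for all $m\in M$. The functor $F_0\coloneqq\Hom_\Cat(x,-)$ is good, and it distinguishes the two paths.

Let $F$ be good. For each $e\colon a\to b$ in $E$ and each $\xi\in F(b)$, attach to $F$ a copy of $\Hom_\Cat(a,-)$, by identifying $eg$ with $F(g)(\xi)$ for every morphism $g$ leaving $b$. The map $g\mapsto eg$ is injective, so $F$ is a subfunctor of the resulting pushout $F'$. The new elements in each copy are the morphisms $f$ leaving $a$ that are not of the form $eg$. If $f$ is new and $m\in M$ can be composed with it, then $fm$ is new by orthogonality. Distinct new elements have distinct images, since $m$ is a monomorphism and the copies are disjoint outside $F$. Thus $F'$ is good. Moreover, the element $\id_a$ of the copy attached to $(e,\xi)$ is a preimage of $\xi$ under $F'(e)$.

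Set $F_{i+1}\coloneqq F_i'$. The union of the $F_i$ is good, sends $E$ to surjections, and still distinguishes the two paths.
\end{proof}

\begin{corollary}\label{cor:nosquare}
Suppose that no pair $(e,m)\in E\times M$ satisfies both $s(e)\leq s(m)$ and $t(e)\leq t(m)$. Then $I$ is valid for $\Tab$ if and only if it is valid for $\Tcat$.
\end{corollary}

\begin{proof}
There is no square $fm=eg$ in $\Cat_I$, so the canonical solution is orthogonal. If $I$ is valid for $\Tab$, this solution commutes, and \cref{lem:free} applies.
\end{proof}

\subsection{One monomorphism and one epimorphism}

We say that $e$ and $m$ \emph{overlap} if $s(e)\leq s(m)\leq t(e)\leq t(m)$. In this position, a diagonal from $t(e)$ to $s(m)$ creates a cycle.

\begin{theorem}\label{thm:undec}
Validity for $\Tab$ is undecidable for instances with three vertices $0,1,2$, one marked epimorphism $0\to1$ and one marked monomorphism $1\to2$.
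\end{theorem}

\begin{proof}
By Markov's theorem~\cite{Mar}, it is undecidable whether a finitely presented monoid $H$ is trivial. After adding generators for the prefixes of the words in the relations, we may assume that one generator, written $1$, denotes the unit, and that all other relations have the form $ij=l$ for generators $i,j,l$.

For each generator $i$, take arrows $f_i\colon0\to1$ and $g_i\colon1\to2$. Mark $e\coloneqq f_1$ as an epimorphism and $m\coloneqq g_1$ as a monomorphism. The equations are
\[f_i\,m=e\,g_i\quad\text{for each generator }i,\qquad\qquad f_i\,g_j=f_l\,m\quad\text{for each relation }ij=l.\]

In a solution in an abelian category, the first equations provide endomorphisms $\delta_i$ of the middle object, with $e\delta_i=f_i$ and $\delta_im=g_i$. We have $\delta_1=\id$. The other equations read $e\delta_i\delta_jm=e\delta_lm$, that is, $\delta_i\delta_j=\delta_l$. So $i\mapsto\delta_i$ defines a monoid morphism on $H$. If $H$ is trivial, then every $\delta_i$ is the identity. Hence $f_i=e$ and $g_i=m$ for all $i$, and the diagram commutes.

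Conversely, put the set $H$ at the three vertices, and let $f_i$ and $g_i$ act by right multiplication by $i$. The equations hold, and $e$ and $m$ are bijections. If $H$ is not trivial, then $f_i\neq e$ for some $i$, and the linearization refutes the instance.
\end{proof}

\Cref{thm:main} now follows from \cref{lem:free} and \cref{thm:onekind,thm:bounded,thm:hard,thm:undec}. We finish by showing that the overlap in the last of these theorems is necessary.

\begin{theorem}\label{thm:overlap}
For instances with one marked epimorphism and one marked monomorphism that do not overlap, validity for $\Tab$ can be decided in polynomial time.
\end{theorem}

\begin{proof}
Let the marks be $e\colon a\to b$ and $m\colon c\to d$. By \cref{cor:nosquare} and \cref{thm:bounded}, we may assume that $a\leq c$ and $b\leq d$. Then $c\not\leq b$.

We begin with two tests. Restrict $I$ to the vertices $x\leq b$, with the arrows and equations between them. The only remaining mark is $e$. A solution of this restriction in an abelian category extends by zero objects to a solution of $I$, since $c$ is sent to zero. We decide the restriction by \cref{thm:onekind}, and reject if it is not valid. We also reject if a hom-set of $\Cat_R$ has more than $N\coloneqq n^6$ elements, as \cref{lem:size} allows. If both tests succeed, every path from $a$ to $b$ is related to $e$ by $\sim_I$.

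We now adjoin the missing diagonals. Set $I_0\coloneqq I$. If $\Cat_{I_i}$ contains a square $fm=eg$ without a diagonal, form $I_{i+1}$ by adding an arrow $\delta\colon b\to c$ and the equation $e\delta=f$. Since $c\not\leq b$, the quiver stays acyclic, each path contains at most one new arrow, and paths ending at $b$ contain none.

A path from $a$ to $c$ through a new arrow $\delta$ has the form $u\delta$, with $u\sim_I e$. By induction, every morphism from $a$ to $c$ in $\Cat_{I_i}$ is therefore represented by a path of $Q$, and we choose $f$ to be such a path. Once the class of $f$ in $\Cat_R$ has been used, every square with side $f$ has a diagonal. So the process stops after at most $N$ rounds. At round $i$, each hom-set of the category presented by the equations of $I_i$ has at most $N+iN^2$ elements, as its morphisms are either old or of the form $u\delta u'$ with $u$ and $u'$ old. By \cref{lem:compute}, the whole process takes polynomial time.

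Let $I'$ be the last instance. The diagram over $Q$ in $\Cat_{I'}$ is an orthogonal solution of $I$. We test whether it commutes, that is, whether the image of $\Cat_R$ in $\Cat_{I'}$ is thin. If not, $I$ is not valid for $\Tab$, by \cref{thm:complete}. If so, $I$ is valid: any solution in an abelian category extends round by round to a solution of $I'$, and therefore factors through $\Cat_{I'}$.
\end{proof}

\section{Conclusion}\label{sec:concl}

A complete polynomial procedure for acyclic commutativity goals can take into account any number of monomorphisms, or any number of epimorphisms. Over arbitrary categories, it can also take into account a fixed number of both. It cannot go further in terms of these two numbers, and over abelian categories no complete procedure handles one of each in every position. We have not determined which relative positions of three or more marks keep the abelian problem decidable, beyond \cref{thm:onekind} and \cref{cor:nosquare}.

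The closest works are~\cite{MP,GMP}, which treat the problem without marks. The first of them also encodes monoids in acyclic quivers, by assuming that many arrows are identities. \Cref{thm:undec} uses the same source of undecidability. Hutchinson~\cite{Hut} obtained unsolvable diagram-chasing problems in connection with word problems for modular lattices. Posur~\cite{Pos} computes in the free abelian category over an acyclic quiver with linear relations. He treats the five lemma by reformulating its premises, which do not obviously fit this setting. \Cref{thm:undec} shows that premises of this kind cannot always be eliminated effectively. Malko and Spiridonov~\cite{MS} study the different problem of checking that a given concrete diagram commutes.

Several of our tools have precedents. Shift programs are a small fragment of temporal Datalog~\cite{CI}. Equational encodings have been used to prove complexity bounds for database dependencies~\cite{CK}, where the question is the implication of a single constraint. \Cref{def:plus} plays the role of the constructions of Markov~\cite{Mar} and Rabin~\cite{Rab}, which reduce a word problem to a triviality problem; here it must use cancellation in place of inverses, and preserve acyclicity. \Cref{thm:complete} is in the line of embedding theorems that justify chasing elements, such as Barr's~\cite{Barr}.

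\end{document}
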